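# A Model-Free Event-Triggered Design for Incrementally IF-OFP Networked Control Systems, with Error and Event Count Bounded by the Rate–Distortion Cost of the Network-Free Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

In this report, we ask how closely, and with how many packets, a networked control system can reproduce the network-free loop when its sub-systems are known only through passivity indices. The plant and controller are incrementally Input Feed-Forward Output Feedback Passive (IF-OFP), and their indices satisfy the usual stability condition for the network-free loop. The two ends share a clock, every packet is eventually delivered, and a bound $\tau$ on the average latency is known. Individual delays and runs of dropouts may be unbounded.

We construct a design in which each event is a time stamp and a sign, and events on a link are at least $h$ apart. Suppose that the waves of the network-free loop lie within squared error $\Delta$ of a signal with a description of $L$ nats in a fixed library of bounded signals. Then, up to initial terms, the squared deviation from that loop is $O(\Delta+(\tau+h)L)$ and the number of events is $O(L+\Delta/(\tau+h))$. The constants depend only on the indices, the amplitude bound and the port dimension.

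One universal library serves all motions within a known amplitude bound. For time-invariant loops with such motions, bounded storage and almost periodic disturbances of unknown frequencies, the mean-square deviation and the event rate both tend to zero. For $h\le\tau$, the orders in $\tau$ and $L$ are optimal in the worst case, even among designs that know the plant. We do not optimize constants or computational cost.

## 1 Introduction

A Networked Control System (NCS) replaces the wires between a plant and its controller by a shared communication network. The controller is normally designed for the wired loop, so the network has done its job when the networked loop behaves like the wired one. Delays, quantization and packet dropouts stand in the way. Event-triggered control [1, 2] adds the requirement that a packet be sent only when it is needed.

Work on this trade-off falls largely into two categories.

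1) Model-based results. A receiver that has a model can predict between packets [3]. For known dynamics and statistics, rate–distortion methods relate communication rate to control cost [4, 5]. Events that carry only a sign appear in [6, 7], and universal lossless coding has been applied to a known linear plant in [8]. These results describe performance, but they use a model.

2) Passivity-based results. The scattering transformation gives stability under unknown delays from input-output information alone [9, 10, 11, 12], and supports modular design [13]. Its price is a loss of *transparency*: the networked loop no longer behaves like the original one [14]. Wave predictors reduce this loss by bringing a model back [15]. Event-triggered passivity-based designs are given in [16, 17] and surveyed in [18].

Our starting point is the report of Rahnama, Xia and Antsaklis [17]. It combines IF-OFP sub-systems, an $M$-transformation, event-detectors on both sides, quantizers, time-varying delays and dropouts. Its aim is to expose the trade-off between performance and communication without a model, and its main conclusion is finite-gain $L_2$-stability. Its conditions, however, require a positive output passivity index of the plant, and such a plant is finite-gain stable with no communication at all. Its bounds on inter-event times also vanish with the output. It therefore leaves open how much communication is needed for the remote controller to have its intended effect.

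We show that, for incrementally IF-OFP systems and networks of bounded average latency, this amount is controlled by the information content of the network-free motion. Theorem 2 bounds the deviation from that motion and the number of events by one inequality, valid on every horizon. No passivity margin is set aside for the network. Theorem 3 gives a single design for all motions within a known amplitude bound, and Theorem 4 shows that the orders are optimal in the worst case. To our knowledge, no earlier design based on passivity indices has a guarantee of this kind.

The difficulty is that the sender never observes the motion that should be described. It observes that motion plus the echo of the receivers' errors, returned through unknown dynamics whose gain may be close to one. Replacing a signal by its nearest codeword can double its distance from the correct codeword, so ordinary compression does not close the loop. We need a causal link whose gain is almost one *about every candidate motion at once*, and which pays for each event out of its own dissipation. Theorem 1 constructs such a link.

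Several tools are borrowed. Multiplicative weights and randomly sampled feedback come from online learning [19, 20], where communication has also been related to loss [21]. Gain-one inequalities for learning rules with full observations are known from adaptive filtering [22, 23]. The passage from a random to a deterministic trigger uses a pessimistic estimator [24]. The rate–distortion cost of an individual signal is in the spirit of Ziv [25].

Section 2 gives definitions and Section 3 states the problem. Section 4 describes the design, and Section 5 contains the main results. Section 6 treats dropouts, finite packets and lower bounds. Section 7 gives an example and Section 8 concludes.

## 2 Mathematical Preliminaries

Write $\|\phi\|_T^2=\int_0^T|\phi(t)|^2dt$. Consider a system
$$G:\quad \dot x=F(t,x,u),\qquad y=H(t,x,u),\qquad u,y\in\mathbb R^m .$$

**Definition 1.** $G$ is *incrementally IF-OFP* with indices $\nu,\rho\in\mathbb R$ if there is a storage function $V(t,x,x')\ge0$ such that, for any two trajectories and all $t_1\ge t_0$,
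$$V\big|_{t_1}-V\big|_{t_0}\le\int_{t_0}^{t_1}\big(\Delta u^T\Delta y-\rho|\Delta y|^2-\nu|\Delta u|^2\big)dt. \tag{1}$$
Here $\Delta u,\Delta y$ are the differences between the trajectories. The ordinary IF-OFP property is the case in which the second trajectory is zero.

Fix a slot length $h>0$ and an amplitude $R>0$. Slot $j$ is the interval $[jh,(j+1)h)$. Horizons $T$ are always multiples of $h$.

**Definition 2.** Let $\mathcal A$ be a countable set of measurable functions $[0,h)\to[-R,R]^m$. We identify a sequence $c=(c_0,c_1,\dots)$ in $\mathcal A$ with the signal whose segment on slot $j$ is $c_j$. A *library* is a probability measure $\pi$ on such sequences. The *description length* of $c$ up to $T=nh$ is
$$L_T(c)=-\ln\pi\{c':\ c'_j=c_j\text{ for all }j<n\}.$$

The library is a design choice. No signal in the loop is assumed to be distributed according to it.

**Definition 3.** A *code* of length $P\in h\mathbb N$ is a finite set $\mathcal C$ of square-integrable functions on $[0,P)$. For a signal $\phi$, put $\phi^{(i)}(t)=\phi(iP+t)$. Its *rate–distortion cost* at price $\Theta>0$ is
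$$I_\Theta(\phi)=\inf_{P,\mathcal C}\Big[\limsup_{n\to\infty}\frac1{nP}\sum_{i<n}\min_{a\in\mathcal C}\|\phi^{(i)}-a\|_P^2+\Theta\,\frac{\ln|\mathcal C|}{P}\Big]. \tag{2}$$

If $\phi$ is almost periodic in Bohr's sense, then $I_\Theta(\phi)=0$. Indeed, its translates are totally bounded in the supremum norm, so each accuracy is reached with a number of codewords that does not depend on $P$.

## 3 Problem Statement

The plant $G_p$ and controller $G_c$ have indices $\nu_p,\rho_p$ and $\nu_c,\rho_c$. An unmeasured, locally square-integrable disturbance $w$ enters through $u_p=w-\tilde y_c$, where $\tilde y_c$ is the control signal applied at the plant. The port signals at the two ends are
$$z_p=(y_p,\tilde y_c),\qquad z_c=(u_c,y_c).$$
The network-free loop, which we call the *ideal loop*, is the interconnection $z_p=z_c$. For $z=(z_1,z_2)$ define
$$S_p(z)=-z_1^Tz_2-\rho_p|z_1|^2-\nu_p|z_2|^2,\qquad S_c(z)=z_1^Tz_2-\nu_c|z_1|^2-\rho_c|z_2|^2 .$$
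The supply rates in (1) are then $S_p(\Delta z_p-(0,\Delta w))$ and $S_c(\Delta z_c)$.

**Assumption 1.** Both systems are incrementally IF-OFP, with $\rho_p\nu_p<\frac14$ and $\rho_c\nu_c<\frac14$. The form $S_p+\lambda S_c$ is negative definite for some $\lambda>0$.

The last condition is the usual stability condition for the ideal loop. It holds, for example, if $\rho_p+\nu_c>0$ and $\rho_c+\nu_p>0$. Either system may be unstable.

The *latency* $\tau_k$ of the $k$-th event on a link is the time from its release to its first successful delivery, including any retransmissions. Packets may arrive out of order.

**Assumption 2.** The two ends share a clock. There are a known $\tau\ge0$ and a possibly unknown $\tau_0\in[0,\infty)$ such that, on each link,
$$\tau_1+\dots+\tau_k\le\tau k+\tau_0\quad\text{for all }k. \tag{3}$$

We also assume well-posedness. The ideal loop, and each sub-system driven through the transformation (6) below, have solutions on $[0,\infty)$ with locally square-integrable port signals, for all initial states and locally square-integrable inputs.

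Let $z^\circ$ be the common port signal along a trajectory of the ideal loop. We seek to bound the deviation
$$D_T=\|z_p-z^\circ\|_T^2+\|z_c-z^\circ\|_T^2$$
and the number $N_T$ of events released on the two links up to time $T$. We weigh them against each other with the price
$$\Theta=mR^2(\tau+h), \tag{4}$$
which is the energy of a full-amplitude signal over one average latency and one slot.

## 4 Structure of the Event-Triggered Networked Control System

### 4.1 The $M$-Transformation

The next lemma is the scattering transformation for IF-OFP systems, as in [12]. A proof is given in Appendix A.

**Lemma 1.** Under Assumption 1, there are an invertible $2\times2$ matrix $M=(m_{ij})$ and numbers $\gamma\in(0,1)$, $k_p,k_c>0$, depending only on the indices, such that $(\zeta_1,\zeta_2)=Mz$ satisfies
$$k_pS_p(z)\le\gamma^2|\zeta_2|^2-|\zeta_1|^2,\qquad k_cS_c(z)\le\gamma^2|\zeta_1|^2-|\zeta_2|^2. \tag{5}$$

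Here $M$ acts blockwise. We fix one such choice and apply it at both ends:
$$Mz_p=(\xi_p,\hat\xi_c),\qquad Mz_c=(\hat\xi_p,\xi_c). \tag{6}$$
The *waves* $\xi_p,\xi_c$ enter the network, and $\hat\xi_p,\hat\xi_c$ are their reconstructions at the opposite ends. Exact reconstruction gives the ideal loop, whose waves are $\xi^\circ=Mz^\circ$.

### 4.2 Forecasts and Signal Quantization

The two links are built in the same way. We describe one, with input $\xi$ and output $\hat\xi$. In Sections 4.2 and 4.3 and in Lemma 2, amplitudes are measured in units of $R$.

We view a segment as a scalar function on $\Omega=[0,h)\times\{1,\dots,m\}$, and write $\langle\cdot\rangle$ for the average over $\Omega$. A point $\omega\in\Omega$ is called a *stamp*. Set
$$\varepsilon=1-\gamma,\qquad \vartheta=\frac{\varepsilon^2}{256},\qquad A=\frac{16}{\varepsilon^{3/2}},\qquad \eta=\frac{\vartheta h}{5(\tau+h)}, \tag{7}$$
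$$g(u)=\tfrac12\min\big\{1,\max\{u,-\varepsilon/4\}\big\}.$$

The sender keeps a probability measure $\mu_j$ on library signals, starting from $\mu_0=\pi$. Write $\mathbb E_j$ for expectation under $\mu_j$. For slot $j$ define
$$f_j=\mathbb E_j[c_j],\qquad v_j=c_j-f_j,\qquad \sigma_j^2=\mathbb E_j[v_j^2].$$
These are functions on $\Omega$, and $f_j$ is the *forecast*.

At the end of the slot, the sender either stays silent or releases one event. An event consists of the slot number, a stamp $\omega$ with $\sigma_j(\omega)>0$, and a sign $s=\pm1$. With these two kinds of action we associate the divisors
$$K_0(c)=Z_0\Big(1+\frac{\eta\varepsilon}2\langle v_j^2\rangle\Big),\qquad K_{\omega,s}(c)=Z_{\omega,s}\Big(1-g\Big(\frac{s\,v_j(\omega)}{A\sigma_j(\omega)}\Big)\Big). \tag{8}$$
The constants $Z$ are chosen so that $\mathbb E_j[1/K]=1$. If $K^{(j)}$ is the divisor of the action taken, then
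$$d\mu_{j+1}=d\mu_j/K^{(j)}. \tag{9}$$

Silence favors candidates near the forecast, and an event favors candidates on one side of it. Every forecast can be computed from the list of earlier events. All divisors are positive, so the set of stamps with $\sigma_j>0$ does not depend on that list.

### 4.3 Event-Triggering Condition

Let $\bar\xi_j$ be the segment of $\xi$ on slot $j$, clipped componentwise to $[-1,1]$. Define
$$r_j=\bar\xi_j-f_j,\qquad \ell_j(c)=\big\langle(r_j-v_j)^2-(1-\varepsilon)v_j^2\big\rangle .$$
Let $\chi_j=1$ if slot $j$ has an event, and $\chi_j=0$ otherwise. The event-detector monitors
$$\Phi_n=\int\prod_{j<n}K^{(j)}(c)\,e^{\vartheta\chi_j-\eta\ell_j(c)}\,d\pi(c),\qquad \Phi_0=1. \tag{10}$$

**Triggering condition.** At the end of slot $j$, stay silent if this gives $\Phi_{j+1}\le1$. Otherwise, release any event $(\omega,\operatorname{sign}r_j(\omega))$ that gives $\Phi_{j+1}\le1$.

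Theorem 1 shows that such an event exists. Releases on a link are at least $h$ apart, so Zeno behavior cannot occur.

### 4.4 Delays and Packet Dropouts

At a time $t$ in slot $j$, the receiver runs (9) with the events delivered so far, treating all other earlier slots as silent. It outputs the resulting forecast as $\hat\xi(t)$.

Thus $\hat\xi(t)\in[-R,R]^m$ at all times. It equals the sender's forecast whenever no released event is still undelivered.

## 5 Main Results

### 5.1 Dissipativity Analysis of One Link

**Lemma 2.** Fix a slot and omit its index. Put $s(\omega)=\operatorname{sign}r(\omega)$, with $\operatorname{sign}0=1$. Let
$$q=\eta\max\{4A\sigma|r|,\ 4r^2/\varepsilon\}\ \text{ where }\sigma>0,\qquad q=0\ \text{ where }\sigma=0,$$
and let $p=e^{-2\vartheta}q$. Then $0\le p\le\frac12$, and for $\pi$-almost every $c$,
$$(1-\langle p\rangle)K_0(c)+\big\langle p\,e^{\vartheta}K_{\omega,s(\omega)}(c)\big\rangle\le1+\eta\,\ell(c). \tag{11}$$

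*Proof.* We have $|v|,|r|\le2$, $\sigma\le1$ and $\eta\le\vartheta$. Since $8A\ge16/\varepsilon$, it follows that $q\le8A\vartheta=\sqrt\varepsilon/2\le\frac12$.

*Step 1: silence.* Let $Y=\frac{\eta\varepsilon}2\langle v^2\rangle\in[0,1]$. Then
$$Z_0=\mathbb E\frac1{1+Y}\le1-\frac{\mathbb EY}2=1-\frac{\eta\varepsilon}4\langle\sigma^2\rangle .$$
Hence $K_0-1\le Y-\frac{\eta\varepsilon}4\langle\sigma^2\rangle$. As $1-\langle p\rangle\in[\frac12,1]$,
$$(1-\langle p\rangle)(K_0-1)\le\eta\Big\langle\frac\varepsilon2v^2-\frac\varepsilon8\sigma^2\Big\rangle. \tag{12}$$

*Step 2: normalization of an event.* Fix $\omega$ with $\sigma(\omega)>0$. Put $u=sv/(A\sigma)$ and $g=g(u)$, so that $\mathbb Eu=0$ and $\mathbb Eu^2=A^{-2}$. We have
$$\max\{u,-\varepsilon/4\}\le u+u^2/\varepsilon,\qquad g\le\tfrac12,\qquad |g|\le|u|/2 .$$
Therefore
$$\frac1{1-g}\le1+g+2g^2\le1+\frac u2+\frac{u^2}{\varepsilon}.$$
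Taking expectations gives $Z_{\omega,s}\le1+1/(\varepsilon A^2)=1+\vartheta\le e^\vartheta$. Consequently,
$$p\,(e^\vartheta K_{\omega,s}-1)\le q(1-g)-e^{-2\vartheta}q\le2\vartheta q-qg. \tag{13}$$

*Step 3: the cost of an event.* By (7) and the arithmetic–geometric mean inequality,
$$2\vartheta q=\eta\max\Big\{\frac{\sqrt\varepsilon}2\sigma|r|,\ \frac{\varepsilon r^2}{32}\Big\}\le\eta\Big(\frac{r^2}2+\frac{\varepsilon\sigma^2}8\Big). \tag{14}$$

*Step 4: the gain from an event.* We claim that
$$-qg\le\eta\Big(\frac\varepsilon2v^2-2rv+\frac{r^2}2\Big). \tag{15}$$
Changing the signs of $r$ and $v$ if necessary, assume $r\ge0$ and $s=1$. Put $Q=q/\eta$. There are four cases.

- If $0\le v\le A\sigma$, then $Qg=Qv/(2A\sigma)\ge2rv$.
- If $v>A\sigma$, then $Qg=Q/2\ge2r^2/\varepsilon\ge2rv-\varepsilon v^2/2$.
- If $v<0$ and $Q=4A\sigma r$, then $-Qg\le Q|v|/(2A\sigma)=-2rv$.
- If $v<0$ and $Q=4r^2/\varepsilon$, then $-Qg\le Q\varepsilon/8=r^2/2$, while $-2rv\ge0$.

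Each case gives (15).

Combining (13)–(15), we obtain
$$p\,(e^\vartheta K_{\omega,s}-1)\le\eta\Big(\frac\varepsilon2v^2-2rv+r^2+\frac\varepsilon8\sigma^2\Big).$$
Where $\sigma=0$, we read the left side as zero. The inequality still holds there, because $v=0$ for every segment of positive probability. Average over $\Omega$ and add (12). The terms in $\sigma^2$ cancel, and the right side becomes $\eta\langle\varepsilon v^2-2rv+r^2\rangle=\eta\ell(c)$. ∎

We now return to physical units.

**Theorem 1.** For every library and every locally square-integrable input $\xi$, the triggering condition is well defined. If Assumption 2 holds, then for all $T$ and all library signals $c$,
$$(1-\varepsilon)\|\hat\xi-c\|_T^2+\Theta N\le\|\xi-c\|_T^2+\frac{2560}{\varepsilon^2}\,\Theta L_T(c)+4mR^2\tau_0, \tag{16}$$
where $N$ is the number of events released on the link up to time $T$.

*Proof.* Suppose that $\Phi_j\le1$. Bound the right side of (11) by $e^{\eta\ell_j(c)}$. Multiply by $e^{-\eta\ell_j(c)}$ and by the integrand of $\Phi_j$, and integrate against $\pi$. This gives
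$$(1-\langle p\rangle)\,\Phi_{j+1}[\text{silence}]+\big\langle p\,\Phi_{j+1}[\omega,s(\omega)]\big\rangle\le\Phi_j, \tag{17}$$
where the brackets indicate the action taken. The left side is an average over actions. If silence gives a value above $1$, some event with $p(\omega)>0$ therefore gives a value at most $1$. By induction, the rule is well defined and $\Phi_n\le1$ for all $n$.

Let $T=nh$ and $L=L_T(c)<\infty$, and put $\Pi=\prod_{j<n}K^{(j)}(c)$. Consider the set of signals that agree with $c$ up to $T$. By (9), its $\mu_n$-probability is $e^{-L}/\Pi$, so $\Pi\ge e^{-L}$. Keeping only this set in (10) gives
$$1\ge\Phi_n\ge e^{-2L}\exp\Big(\vartheta N-\eta\sum_{j<n}\ell_j(c)\Big). \tag{18}$$

Let $f$ be the sender's forecast and $\bar\xi$ the clipped wave, both in physical units. Then
$$mR^2h\sum_{j<n}\ell_j(c)=\|\bar\xi-c\|_T^2-(1-\varepsilon)\|f-c\|_T^2 .$$
Clipping does not increase the distance to $c$. Take logarithms in (18) and multiply by $mR^2h/\eta=5\Theta/\vartheta$ to obtain
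$$(1-\varepsilon)\|f-c\|_T^2+5\Theta N\le\|\xi-c\|_T^2+\frac{10\Theta}{\vartheta}L. \tag{19}$$

By (3), the times in $[0,T]$ at which some event is undelivered have measure at most $\tau N+\tau_0$. At those times $|\hat\xi-c|^2\le4mR^2$, and at all other times $\hat\xi=f$. Hence
$$\|\hat\xi-c\|_T^2\le\|f-c\|_T^2+4\Theta N+4mR^2\tau_0 .$$
Together with (19), this proves (16). ∎

**Remark 1.** Inequality (16) is a dissipation inequality about every library signal simultaneously. The description length plays the part of the initially stored energy. Each event dissipates enough to cover the error that arises, on average, while it is in transit.

### 5.2 Deviation from the Ideal Loop and Finite-Gain $L_2$-Stability

For a pair $c=(c_p,c_c)$ of library signals, write $L_T(c)=L_T(c_p)+L_T(c_c)$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and use the design of Section 4 with any library. Let $z^\circ$ be any trajectory of the ideal loop, with disturbance $w^\circ$ and waves $\xi^\circ$. Let $V_0$ be the sum of the two incremental storages between the networked and ideal trajectories at time $0$. Then, for all $T$ and all pairs $c$ of library signals,
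$$D_T+\Theta N_T\le C\Big(\|\xi^\circ-c\|_T^2+\Theta L_T(c)+\|w-w^\circ\|_T^2+V_0+mR^2\tau_0\Big). \tag{20}$$
The constant $C$ depends only on the four passivity indices.

*Proof.* Put $\Delta w=w-w^\circ$. By (1), (5) and (6),
$$\|\xi_p-\xi_p^\circ-m_{12}\Delta w\|_T^2\le\gamma^2\|\hat\xi_c-\xi_c^\circ-m_{22}\Delta w\|_T^2+k_pV_0,$$
$$\|\xi_c-\xi_c^\circ\|_T^2\le\gamma^2\|\hat\xi_p-\xi_p^\circ\|_T^2+k_cV_0 .$$
Stack $\xi=(\xi_p,\xi_c)$ and $\hat\xi=(\hat\xi_p,\hat\xi_c)$. Adding the two inequalities and using the triangle inequality gives
$$\|\xi-\xi^\circ\|_T\le\gamma\|\hat\xi-\xi^\circ\|_T+B_1, \tag{21}$$
where $B_1=(|m_{12}|+|m_{22}|)\|\Delta w\|_T+\sqrt{(k_p+k_c)V_0}$.

Define nonnegative numbers $X$ and $B_2$ by
$$X^2=\gamma\|\hat\xi-c\|_T^2+\Theta N_T,\qquad B_2^2=2560\,\varepsilon^{-2}\Theta L_T(c)+8mR^2\tau_0 .$$
Adding (16) for the two links gives $X\le\|\xi-c\|_T+B_2$. By (21),
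$$X\le\gamma\|\hat\xi-c\|_T+2\|\xi^\circ-c\|_T+B_1+B_2 .$$
The first term on the right is at most $\sqrt\gamma X$, and $X$ is finite. Therefore
$$X\le\frac{2\|\xi^\circ-c\|_T+B_1+B_2}{1-\sqrt\gamma}.$$

This bounds $\Theta N_T$. It also bounds $\|\hat\xi-\xi^\circ\|_T\le X/\sqrt\gamma+\|\xi^\circ-c\|_T$, and then $\|\xi-\xi^\circ\|_T$ through (21). Finally, (6) gives
$$D_T\le\|M^{-1}\|^2\big(\|\xi-\xi^\circ\|_T^2+\|\hat\xi-\xi^\circ\|_T^2\big),$$
which proves (20). ∎

**Corollary 1.** In Theorem 2, suppose that zero is a trajectory of both systems and that the library gives the zero signal positive probability. Then there is a finite $\beta$, depending only on $V_0$, $\tau_0$ and the design parameters, such that for all $T$,
$$\|z_p\|_T^2+\|z_c\|_T^2+\Theta N_T\le C\|w\|_T^2+\beta .$$
Thus the networked loop is finite-gain $L_2$-stable, and a disturbance in $L_2$ causes only finitely many events. The ordinary IF-OFP property suffices for this corollary.

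*Proof.* Take $z^\circ=0$, $w^\circ=0$ and $c=0$. Then $L_T(c)$ is bounded in $T$, and (1) is used only against the zero trajectory. ∎

**Remark 2.** The constant $C$ does not depend on the latency, the loss pattern or the slot length. No bandwidth, Lipschitz constant or state dimension enters the design. The pair $c$ appears only in the analysis, and may be chosen afterwards for each $T$.

**Remark 3.** The proof uses the sub-systems only through (21). The bounds on waves and events therefore extend to any number of sub-systems and links whose stacked waves satisfy (21) with $\gamma<1$. The terms in $L_T$ and $\tau_0$ are then summed over the links.

### 5.3 The Design of a Universal Library

Define the long-run cost
$$\mathcal E=\limsup_{T\to\infty}\frac{D_T+\Theta N_T}{T}.$$

**Theorem 3.** There is a library $\pi^*$, depending only on $m$, $R$ and $h$, with the following properties. Let the hypotheses of Theorem 2 hold with this library and $w^\circ=w$. Suppose that $\xi^\circ(t)\in[-R,R]^{2m}$ for all large $t$. Then the statements below hold with a constant $C'$ depending only on the indices.

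(a) $\mathcal E\le C'I_\Theta(\xi^\circ)$.

(b) Suppose that both systems and their storage functions are time-invariant. Suppose also that the storages between the ideal states at times $t$ and $0$ are bounded in $t$. Then $\mathcal E\le C'I_\Theta(w)$. In particular, $D_T/T\to0$ and $N_T/T\to0$ if $w$ is almost periodic.

(c) If $\xi^\circ$ is a finite sum of sinusoids with arbitrary frequencies plus a signal in $L_2$, then $D_T+\Theta N_T=O(\ln T)$, with a constant depending on the trajectory.

(d) Let $z^\circ$ be a stationary random process, with the hypotheses holding almost surely. Suppose that some other scheme produces a controller-side signal $z_c'$ on $[0,P)$, $P\in h\mathbb N$, which lies in a fixed set of at most $e^{bP}$ functions and satisfies $\mathbb E\|z_c'-z^\circ\|_P^2\le\delta P$. Then $\mathcal E$ is almost surely bounded by a random variable of mean at most $C'(\delta+\Theta b)$.

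*Proof.* Consider the codes whose words are step functions into $[-R,R]^m$, with breakpoints in $h\mathbb Q$ and values in $R\mathbb Q^m$. There are countably many such codes. Let $\pi_i$ concatenate independent uniform words of the $i$-th one.

Consider also the finite sums of sines and cosines with rational coefficients and frequencies, clipped to $[-R,R]^m$. Let $\pi_0$ give each of them probability $e^{-O(k)}$, where $k$ is the binary length of its parameter list. Put $\pi^*=\sum_{i\ge0}2^{-i-1}\pi_i$. Its set of segments is countable, and the zero signal has positive probability.

(a) Fix a code $\mathcal C$ of length $P$ for $\xi^\circ$. Clipping its words to $[-R,R]^{2m}$ does not increase the long-run distortion. Replacing them by close step functions of the above kind changes the distortion by an arbitrarily small amount. So we may assume that both component codes occur in our list.

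Let $c$ be the concatenation of the words nearest to the blocks of $\xi^\circ$. Then
$$L_T(c)\le2\lceil T/P\rceil\ln|\mathcal C|+O(1).$$
Divide (20) by $T$, let $T\to\infty$, and take the infimum over codes. This gives $\mathcal E\le2CI_\Theta(\xi^\circ)$.

(b) Fix a code $\mathcal C$ of length $P$ for $w$. The concatenated code $\mathcal C^k$, of length $kP$, has the same rate and no larger distortion. For $a\in\mathcal C^k$, let $\xi^a$ be the ideal wave on $[0,kP)$ produced by the disturbance $a$ from the ideal initial state.

Inequality (21) also applies to two ideal trajectories, with $\hat\xi=\xi$. By time-invariance, each block of length $kP$ therefore satisfies
$$\|(\xi^\circ)^{(i)}-\xi^a\|_{kP}^2\le C_1\big(\|w^{(i)}-a\|_{kP}^2+\bar V\big).$$
Here $\bar V$ bounds the sum of the storages, and $C_1\ge1$ depends only on the indices. Use $\{\xi^a\}$ as a code for $\xi^\circ$. The contribution $C_1\bar V/(kP)$ vanishes as $k\to\infty$, so $I_\Theta(\xi^\circ)\le C_1I_\Theta(w)$. Now apply (a) and the observation after Definition 3.

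(c) For large $T$, round the coefficients and frequencies to multiples of $1/\lceil T^2\rceil$. The sum changes by $O(1/T)$, uniformly on $[0,T]$. Its clipped version $c$ satisfies $\|\xi^\circ-c\|_T^2=O(1)$ and $L_T(c)=O(\ln T)$. Apply (20).

(d) The possible values of $Mz_c'$ form a code for $\xi^\circ$ of rate at most $b$. Its expected distortion per unit time is at most $\|M\|^2\delta$. By Birkhoff's theorem, the average distortion over successive blocks converges almost surely to a random variable with the same expectation. Apply (a) with this code. ∎

**Remark 4.** The competitor in (d) may know both systems and the statistics of the disturbance, may see the future, and may have no latency. The counting hypothesis holds if its controller side is deterministic, has a fixed initial state, and can receive at most $e^{bP}$ message histories, arrival times included. Our design matches it up to a constant factor, when our events are counted against its nats.

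## 6 Robustness and Optimality of the Proposed Design

### 6.1 Unbounded Delays and Packet Dropouts

**Proposition 1.** Suppose that each event is retransmitted every $T_r$ time units until it is delivered. Each transmission is lost independently with probability $p_0<1$. Transit times are independent of the losses, and are independent and identically distributed with finite mean $\bar d$. Then (3) holds almost surely, with a finite $\tau_0$, for every
$$\tau>\bar d+\frac{p_0}{1-p_0}T_r .$$

*Proof.* The latency of an event is at most the time from its release to the arrival of its first copy that is not lost. These times are independent and identically distributed, with mean below $\tau$. By the strong law of large numbers, $\sup_k(\tau_1+\dots+\tau_k-\tau k)$ is almost surely finite. ∎

**Remark 5.** Theorems 1 and 2 are pathwise, so they apply for every loss probability below one. The count $N_T$ excludes retransmissions and acknowledgements. If the network fails permanently, Assumption 2 fails. In that case $\hat\xi$ is still bounded, and (21) with $w^\circ=w$ keeps the mean power finite whenever that of $\xi^\circ$ is finite.

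### 6.2 Packets of Finite Length

The stamp in Section 4 contains a real number. A shared random sequence removes it, and also removes the need to compute $\Phi_n$.

**Proposition 2.** Let the two ends share independent uniform stamps $\omega_0,\omega_1,\dots$. In slot $j$, let the sender release $(\omega_j,s(\omega_j))$ with the probability $p(\omega_j)$ of Lemma 2, and otherwise stay silent. Suppose that the draws for each slot are independent of all earlier draws and of the wave up to the end of that slot. Let Assumption 2 hold, and let $\alpha\in(0,1)$.

Then, with probability at least $1-\alpha$, inequality (16) holds for all $T$ and $c$ with $L_T(c)$ replaced by $L_T(c)+\frac12\ln(1/\alpha)$.

*Proof.* The derivation of (17) does not use $\Phi_j\le1$. It shows that $\Phi_n$ is a nonnegative supermartingale with $\Phi_0=1$. By the maximal inequality, $\sup_n\Phi_n\le1/\alpha$ with probability at least $1-\alpha$. Replace $1$ by $1/\alpha$ on the left of (18). ∎

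**Remark 6.** Theorem 3 therefore holds almost surely for this version. The sender takes one scalar sample per slot, and a packet contains only a slot number and one bit. On a link that preserves order, one can encode the gaps between slot numbers. By concavity of the logarithm, $N\ge1$ events up to time $T$ then take $O\big(N(1+\ln\frac{T}{Nh})\big)$ bits.

### 6.3 Lower Bounds on Deviation and Event Rate

In this section, a *scheme* is any causal design in which the controller side learns about $w$ only through packets from the plant side. It may know both systems and use any local devices and packets of any length. Its randomness and that of the network are independent of $w$.

**Theorem 4.** Let the indices satisfy the inequalities of Assumption 1. There are static linear systems $G_p,G_c$ with these indices, and a number $\theta>0$ depending only on the indices, with the following property. For every $P\in h\mathbb N$ with $P\ge\tau$, there is a random disturbance, with ideal waves in $[-R,R]^{2m}$, such that:

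(a) Under Assumption 2, the design of Theorem 3 has $\mathcal E\le C'\Theta\ln2/P$.

(b) If every latency is at least $\tau$, every scheme has $\mathbb ED_T/T\ge\theta^2mR^2\tau/P$.

(c) For any latencies, every scheme with $\mathbb ED_T/T\le\theta^2mR^2/2$ has $\mathbb EN_T/T\ge1/(4P)$.

In (b) and (c), $T$ is any positive multiple of $P$.

*Proof.* Both supply forms are indefinite. So there are scalars $\kappa_p\ne0$ and $\kappa_c$ with $S_p(\kappa_p,-1)>0$ and $S_c(1,\kappa_c)>0$. The systems $y_p=\kappa_pu_p$ and $y_c=\kappa_cu_c$ have the given indices, with zero storage. By (5), the second coordinate of $M(\kappa_p,-1)$ and the first coordinate of $M(1,\kappa_c)$ are nonzero, so (6) is well posed.

Moreover $1+\kappa_p\kappa_c\ne0$, since otherwise both forms would be positive on one vector. The ideal loop thus has $u_c^\circ=\kappa_pw/(1+\kappa_p\kappa_c)$.

Put $\theta=1/|M(1,\kappa_c)|_\infty$. Choose $w$ so that $u_c^\circ=\pm\theta R(1,\dots,1)$, with independent fair signs on successive blocks of length $P$. The ideal waves lie in $[-R,R]^{2m}$ and are reproduced exactly by a code with two words. Theorem 3(a) gives (a).

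Now fix a block. Condition on the earlier signs and on the randomness of the scheme and network. Two equally likely runs remain. At any time when $u_c$ is the same in both, the mean of $|u_c-u_c^\circ|^2$ over the two runs is at least $\theta^2mR^2$.

Under the hypothesis of (b), this is the case during the first $\tau$ time units of the block. Summing over blocks proves (b).

For (c), suppose that the plant side releases no packet during the block in either run. Then $u_c$ is the same in both runs throughout the block. In the opposite case, the conditional mean number of packets is at least $\frac12$. Summing over blocks gives
$$\frac{\mathbb ED_T}{\theta^2mR^2P}+2\,\mathbb EN_T\ge\frac TP,$$
which proves (c). ∎

**Remark 7.** This disturbance has entropy rate $\ln2/P$. For $h\le\tau$, the deviation per unit time of our design is at most a constant times
$$\text{signal power}\times\text{latency}\times\text{entropy rate},$$
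and its event rate is at most a constant times the entropy rate. Knowledge of the plant improves neither order. This is a worst-case statement, and particular disturbances may allow more.

## 7 An Illustrative Example

Consider the bistable plant and linear controller
$$\dot x_p=x_p-x_p^3+u_p,\quad y_p=x_p,\qquad\qquad \dot x_c=-x_c+u_c,\quad y_c=2x_c+5u_c .$$
The storages $\frac12\Delta x_p^2$ and $\frac25\Delta x_c^2$ give $\rho_p=-1$, $\nu_p=0$, $\rho_c=0.1$ and $\nu_c=2.1$. Assumption 1 holds with $\lambda=1$. Since $\rho_p<0$, the stability conditions of [17] do not apply. The inequalities (5) hold with
$$M=\begin{bmatrix}\sqrt8&0\\-5&1\end{bmatrix},\qquad\gamma^2=\tfrac12,\qquad k_p=4,\qquad k_c=10 .$$

The ideal loop is
$$\dot x_p=-4x_p-x_p^3-2x_c+w,\qquad\dot x_c=-x_c+x_p .$$
For $|w|\le2$, the square $|x_p|,|x_c|\le1$ is invariant. On it, the waves $\sqrt8x_p$ and $2x_c$ are bounded by $R=3$.

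Take an initial state in this square and $w(t)=\sin\omega_1t+\sin\omega_2t$, with unknown frequencies. Use any slot length and any network covered by Proposition 1. By Theorem 3(b), almost surely the mean-square deviation from the ideal oscillation tends to zero, and so does the event rate. The design uses neither the frequencies nor the cubic term.

## 8 Conclusion

For incrementally IF-OFP systems that satisfy the usual index condition, and for networks with a shared clock and bounded average latency, we have bounded the price of the network by the rate–distortion cost of the ideal motion. The design uses only the indices, the port dimension, an amplitude bound, a latency bound and a slot length. Its basis is a link that is dissipative about all library signals at once, with description length as stored energy.

The constants are large, and we do not claim that their dependence on $1-\gamma$ is sharp. For a finite library the sender stores two weights per signal. The universal library is infinite, and its efficient implementation remains open.

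## Appendix A: Proof for Lemma 1

It suffices to treat $m=1$. The matrices of $S_p$ and $S_c$ have determinants $\rho_p\nu_p-\frac14$ and $\rho_c\nu_c-\frac14$, so both forms are indefinite.

Diagonalize $S_p$ simultaneously with the positive definite form $-(S_p+\lambda S_c)$. In suitable coordinates,
$$-(S_p+\lambda S_c)=\zeta_1^2+\zeta_2^2,\qquad S_p=a\zeta_2^2-b\zeta_1^2,\qquad a,b>0 .$$
Then $\lambda S_c=(b-1)\zeta_1^2-(1+a)\zeta_2^2$, and indefiniteness forces $b>1$.

Put $g_p=a/b$ and $g_c=(b-1)/(1+a)$, so that $0<g_pg_c<1$. Multiply the coordinate $\zeta_1$ by $(g_c/g_p)^{1/4}$. Then (5) holds with equality, for $\gamma=(g_pg_c)^{1/4}$ and suitable $k_p,k_c>0$. ∎
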